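# Smoothed Online Convex Optimization with Higher-Order Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed online convex optimization, a switching cost of weight $\lambda$ on the distance between successive decisions multiplies the regret by a factor of order $\sqrt{1+\lambda}$. We ask what this factor becomes when the learner is charged for its acceleration, or for any other linear filters of its decisions that vanish on constant sequences. We give an exact answer. On a ball of radius $R$ whose dimension exceeds the memory of the cost by at least two, and with gradients bounded by $G$, the minimax regret is $(\sigma+o(1))GR\sqrt T$, where $\sigma^2$ is given by a logarithmic integral of the frequency response. For $k$-th differences with weight $\lambda\ge1$, we obtain $\sigma^2=\Theta(k\lambda^{1/k})$, whereas the reduction to first-order costs gives $2^k\lambda$. The optimal algorithm passes the iterates of online gradient descent through a filter obtained by spectral factorization. By combining instances of it sequentially, we show that the same $\sigma$ governs the dynamic regret over every interval.

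## 1 Introduction

In smoothed online convex optimization (SOCO), a learner repeatedly picks a decision $\mathbf w_t$ from a convex set $\mathcal W\subset\mathbb R^d$ and then observes a convex function $f_t$ with gradients bounded by $G$. It pays the hitting cost $f_t(\mathbf w_t)$ and the switching cost $\lambda G\|\mathbf w_t-\mathbf w_{t-1}\|$. L. Zhang et al. (2022) aggregate copies of online gradient descent (OGD) by Discounted-Normal-Predictor. Their algorithm, smoothed OGD, has small regret on every interval, and the switching cost enters the order of its bounds only through the factor $\sqrt{1+\lambda}$.

This cost charges for velocity. A vehicle, however, pays for acceleration, and the operator of a periodic schedule pays for departing from the decision made one period ago. *What takes the place of $1+\lambda$ for such costs?*

For a power series $\gamma(z)=\sum_{j\ge0}\gamma_jz^j$, write $(\gamma\mathbf w)_t=\sum_j\gamma_j\mathbf w_{t-j}$ and $\|\gamma\|_1=\sum_j|\gamma_j|$. Fix nonzero real polynomials $\phi_1,\dots,\phi_N$ of degree at most $m$ with $\phi_i(1)=0$, so that staying still is free. The total loss in round $t$ is

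$$
f_t(\mathbf w_t)+G\,c_t(\mathbf w),\qquad c_t(\mathbf w)=\sum_{i=1}^N\|(\phi_i\mathbf w)_t\|,
$$

where the norm is Euclidean and $\mathbf w_t=\mathbf w_1$ for $t\le0$. For an interval $[r,s]\subseteq[T]$ of length $\tau$ and comparators $\mathbf u_r,\dots,\mathbf u_s\in\mathcal W$, the dynamic regret with switching cost and the path-length are

$$
\mathrm{Reg}(r,s)=\sum_{t=r}^s\big(f_t(\mathbf w_t)+G\,c_t(\mathbf w)-f_t(\mathbf u_t)\big),\qquad P_{r,s}=\sum_{t=r}^{s-1}\|\mathbf u_t-\mathbf u_{t+1}\|.
$$

Fixed comparators give the adaptive regret, and a fixed comparator on $[1,T]$ gives the static regret.

Existing results apply through the triangle inequality. The total switching cost is at most that of a velocity cost with weight $\lambda_1=\sum_i\|\phi_i/(1-z)\|_1$. Hence OGD has static regret at most $GR\sqrt{(1+2\lambda_1)T}$ on a domain of radius $R$. We show that the correct replacement for $1+2\lambda_1$ is

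$$
\boxed{\;\sigma^2=\min_{\kappa_1,\dots,\kappa_N>0}\Big(1+\sum_{i=1}^N\frac1{\kappa_i}\Big)\Bigg(1+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log\big(1+\sum_{i=1}^N\kappa_i|\phi_i(e^{\mathrm i\omega})|^2\big)}{|1-e^{\mathrm i\omega}|^2}\,d\omega\Bigg).\;}\tag{1}
$$

The two quantities can be far apart.

| Cost | Filter | $1+2\lambda_1$ | $\sigma^2$ |
|---|---|---|---|
| Velocity | $\lambda(1-z)$ | $1+2\lambda$ | $1+2\lambda$ |
| Acceleration | $\lambda(1-z)^2$ | $1+4\lambda$ | about $2.48\sqrt\lambda$ for large $\lambda$ |
| $k$-th difference, $\lambda\ge1$ | $\lambda(1-z)^k$ | $1+2^k\lambda$ | $\Theta(k\lambda^{1/k})$ |
| Change over $m$ rounds | $\lambda(1-z^m)$ | $1+2m\lambda$ | at most $(1+\lambda\sqrt m)^2$ |

Our results go beyond earlier work in three ways.

1. We determine the minimax static regret, including its leading constant, for every choice of filters. The upper bound $(\sigma+o(1))GR\sqrt T$ holds on every convex domain of radius $R$. The matching lower bound holds on the ball when $d\ge m+2$.
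2. We give one algorithm whose dynamic regret on every interval has leading term $50\,\sigma GR\sqrt{\tau(3+\log T+P_{r,s}/R)}$. The dependence on $\sigma$ is optimal for every choice of filters.
3. The lower-order terms in these bounds depend on the filters and on $d$. For $k$-th differences, we also give a dimension-free bound on every interval with no such terms.

## 2 Related Work

We review SOCO, costs with longer memory, and Discounted-Normal-Predictor, and then name the sources of our techniques.

### 2.1 Smoothed Online Convex Optimization

OGD, dynamic regret and the path-length originate with Zinkevich (2003). Without switching costs, Abernethy et al. (2008) determine the exact minimax regret on a ball. L. Zhang et al. (2018) obtain the optimal dynamic regret, and L. Zhang et al. (2020) and Cutkosky (2020) bound it on every interval.

For the velocity cost, Z. Zhang et al. (2022a) bound the adaptive regret, and L. Zhang et al. (2022) bound the dynamic regret on every interval. Jacobsen et al. (2026) extend such guarantees to time-varying weights and data-dependent bounds. The quantity $1+2\lambda$ appears in the analysis of OGD by L. Zhang et al. (2022) and in the continuous-time derivation of Z. Zhang et al. (2022b). All these switching costs are first differences.

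### 2.2 Costs with Longer Memory

Our problem is an instance of online convex optimization with memory (Anava et al., 2015). The usual analysis of that model bounds the effect of memory by the distances between successive decisions. Kumar et al. (2023) give upper bounds in terms of an effective memory capacity, and show that they are tight in the worst case over instances. This does not identify the regret for a given switching cost.

Shi et al. (2020) study squared norms of linear filters, including acceleration and higher differences. They bound the competitive ratio for strongly convex hitting costs that are at least partly known in advance. We are not aware of an earlier determination of the minimax regret for higher-order costs.

### 2.3 Discounted-Normal-Predictor

Discounted-Normal-Predictor (Kapralov and Panigrahy, 2011) aggregates two experts with almost no regret to the first, an asymmetry introduced by Even-Dar et al. (2007). Daniely and Mansour (2019) show that it can handle switching costs on every interval. L. Zhang et al. (2022) use it to add faster and faster copies of OGD to a slow one. We adopt this architecture, but we need a different predictor. Their confidence function has a kink, near which second differences can be as large as first differences.

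One of our results, Theorem 5, uses their algorithm as a black box.

**Fact 1** (L. Zhang et al., 2022). *Let $G=1$, let $\mathcal W$ have diameter at most $2$, and suppose $\Lambda\ge1$ and $T\ge\max(3,32\Lambda\log T)$. The outputs $\mathbf v_t\in\mathcal W$ of smoothed OGD with weight $\Lambda$ satisfy $\|\mathbf v_t-\mathbf v_{t+1}\|\le4/\Lambda$. Moreover, for all intervals and comparators,*

$$
\sum_{t=r}^s\big(f_t(\mathbf v_t)+\Lambda\|\mathbf v_t-\mathbf v_{t+1}\|-f_t(\mathbf u_t)\big)=O\Big(\sqrt{\Lambda\tau(1+P_{r,s})\log T}\Big)
$$

*with an absolute constant.*

### 2.4 Sources of the Techniques

Integrals like the one in (1) are known in control theory. They give the least quadratic cost of tracking a step signal under a penalty on the control effort (Chen et al., 2003; Hara and Bakhtiar, 2006). Our upper bound uses a storage function in the sense of Willems (1972); see Lessard et al. (2016) for related arguments in optimization. It also uses Gaussian smoothing of a potential (Abernethy et al., 2014). Our lower bound combines the orthogonal adversary of Abernethy et al. (2008) with dual variables analogous to shadow prices under transaction costs (Kusuoka, 1995).

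## 3 Main Results

We first construct a filter from the switching cost. We then use it in both the meta-algorithm and the expert-algorithm, and state the guarantees.

**Assumption 1.** Each $f_t$ is convex on $\mathcal W$ with gradients of norm at most $G$.

**Assumption 2.** The set $\mathcal W$ is compact and convex, contains $\mathbf 0$, and lies in the ball of radius $R$ around $\mathbf 0$.

From now on we take $G=R=1$. To undo this normalization, multiply each regret bound by $GR$ and replace $P_{r,s}$ by $P_{r,s}/R$.

### 3.1 The Filter

Write $\oint$ for the average over the unit circle. Denote the two factors in (1) by $\chi(\kappa)$ and $n(\kappa)$. Both are at least $1$, and their product tends to infinity when any $\kappa_i$ tends to $0$ or $\infty$. So the minimum is attained. We fix a minimizer $\kappa$ and write $\chi=\chi(\kappa)$ and $n=n(\kappa)$.

Fix $\varepsilon\in[0,1]$, and set $\phi_0(z)=1-z$ and $\kappa_0=\varepsilon$. We call $\varepsilon$ *admissible* if $\varepsilon>0$, or if $z=1$ is the only common zero of $\phi_1,\dots,\phi_N$ on the unit circle. The letter $C$ denotes constants that depend only on the filters and $\varepsilon$, and may change from line to line.

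The Fejér–Riesz theorem states that a strictly positive cosine polynomial is the squared modulus of a real polynomial of the same degree with no zeros in the closed unit disc. Thus there is such a polynomial $Q$, of degree at most $m$, with

$$
|Q(z)|^2=1+\sum_{i=0}^N\kappa_i|\phi_i(z)|^2\quad\text{for }|z|=1,\qquad Q(1)=1.\tag{2}
$$

Define the polynomial $H$ and the numbers $\bar n$ and $\bar\sigma$ by

$$
H(z)=\frac{Q(z)-z}{1-z},\qquad \bar n=H(1)=1-Q'(1),\qquad\bar\sigma^2=\chi\bar n.
$$

**Lemma 1.** *We have $n\le\bar n\le n+\varepsilon$, and hence $\sigma^2\le\bar\sigma^2\le(1+\varepsilon)\sigma^2$. If $\varepsilon$ is admissible, then $H$ has no zeros in the closed unit disc.*

Algorithms 1–3 below use an admissible $\varepsilon$. Given a sequence $\mathbf y_1,\mathbf y_2,\dots$, define its *filtered sequence* by $\mathbf x_t=\mathbf y_t=\mathbf y_1$ for $t\le1$ and

$$
\mathbf x_t=\frac1{H_0}\Big(\bar n\,\mathbf y_t-\sum_{j=1}^{m-1}H_j\mathbf x_{t-j}\Big).\tag{3}
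$$

**Remark:** For $m=1$, the filter does nothing. For $m=2$, it is a discounted average $\mathbf x_t=\rho\mathbf x_{t-1}+(1-\rho)\mathbf y_t$ with $|\rho|<1$. Applied to gradient descent, this is the heavy-ball recursion of Polyak (1964).

The next lemma is the core of our upper bounds.

**Lemma 2.** *Let $\mathbf y_{t+1}=\mathbf y_t+\eta\mathbf q_t$ with $\eta>0$ and $\|\mathbf q_t\|\le1$, and let $\mathbf x_t$ be the filtered sequence. There is a constant $B\ge1$, depending only on the filters and $\varepsilon$, with the following properties.*

*(a) The points $\mathbf y_{t+1},\mathbf x_t,\dots,\mathbf x_{t-m}$ lie in the ball $\mathcal N_t$ of radius $B\eta$ around $\mathbf y_t$.*

*(b) Let $\Phi$ be convex and twice continuously differentiable with $\nabla^2\Phi\preceq I$. Suppose that on $\mathcal N_t$ the Hessian has operator norm at most $a_t$ and is $La_t$-Lipschitz. Then $\mathbf w_t=\nabla\Phi(\mathbf x_t)$ satisfies*

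$$
\sum_{t=r}^s\big(c_t(\mathbf w)-\langle\mathbf q_t,\mathbf w_t\rangle\big)\le\frac{\Phi(\mathbf y_r)-\Phi(\mathbf y_{s+1})}\eta+\frac\eta2(\bar\sigma^2+C\eta L)\sum_{t=r}^sa_t+C\eta.\tag{4}
$$

**Remark:** Without a filter or a switching cost, the usual potential argument gives (4) with $1$ in place of $\bar\sigma^2$. So to leading order, the switching cost only multiplies the second-order term by $\bar\sigma^2$.

### 3.2 The Meta-algorithm

The meta-algorithm outputs $p_t\in[0,1]$, receives $b_t\in[-\frac12,\frac12]$, and earns $p_tb_t$. It is a two-expert exponential-weights rule with a drift toward $0$, a clipped state, and the filter (3).

> **Algorithm 1: Filtered Predictor** (step size $\eta$)
>
> Set $y_1=0$ and $\mu=3\eta\bar\sigma^2$. For $t=1,\dots,T$:
> 1. Compute $x_t$ by (3) and predict $p_t=1/(1+e^{-x_t})$.
> 2. Receive $b_t$ and set $y_{t+1}=\Pi_{[-\log T,\log T]}[y_t+\eta(b_t-\mu)]$.

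Here $\Pi$ denotes Euclidean projection.

**Theorem 1.** *There is a constant $C$ such that, for $\eta\le1/C$ and every interval $[r,s]$ of length $\tau$, Algorithm 1 satisfies*

$$
\sum_{t=r}^s\big(p_tb_t-c_t(p)-\eta p_t\big)\ge\max\Big(0,\ \sum_{t=r}^sb_t-3\eta\bar\sigma^2\tau\Big)-\frac{2+\log T}\eta.\tag{5}
$$

*Moreover, $|p_{t-j}-p_t|\le4B\eta p_t$ for $0\le j\le m$.*

**Remark:** As with Discounted-Normal-Predictor, the loss relative to always predicting $0$ does not grow with $\tau$. The extra term $\eta p_t$ will pay for the cross terms that arise when a filter is applied to a product of two sequences.

### 3.3 Filtered OGD

A filtered sequence can leave the domain, and projecting it back creates kinks. We therefore run OGD on the larger set $\mathcal Y=\{\mathbf y:\mathrm{dist}(\mathbf y,\mathcal W)\le1\}$ and return to $\mathcal W$ by a smoothed projection. We assume that the expectation below is evaluated exactly.

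> **Algorithm 2: Filtered OGD** (step size $\eta$)
>
> Set $\mathbf y_1=\mathbf 0$ and $\delta=d^{1/6}\eta^{2/3}$. For $t=1,\dots,T$:
> 1. Compute $\mathbf x_t$ by (3).
> 2. Predict $\mathbf w_t=\mathbb E\,\Pi_{\mathcal W}[\mathbf x_t+\boldsymbol\zeta]$, where $\boldsymbol\zeta$ is centered Gaussian with covariance $\delta^2I/d$.
> 3. Set $\mathbf y_{t+1}=\Pi_{\mathcal Y}[\mathbf y_t-\eta\nabla f_t(\mathbf w_t)]$.

The algorithm is deterministic, and $\mathbf w_t\in\mathcal W$. We call $\sup_t\|\mathbf w_t-\mathbf w_{t-1}\|$ the *speed* of a sequence.

**Lemma 3.** *For $\eta\le1$, Algorithm 2 has speed at most $2B\eta$. For all intervals and comparators,*

$$
\mathrm{Reg}(r,s)\le\frac{\|\mathbf y_r-\mathbf u_r\|^2+\delta^2+6P_{r,s}}{2\eta}+\frac{\eta\bar\sigma^2\tau}2+C\delta^2\tau+C\eta.
$$

Write $\ell_t(\mathbf w)=f_t(\mathbf w_t)+c_t(\mathbf w)$. To *combine* two learners with outputs $\mathbf w^1_t,\mathbf w^2_t\in\mathcal W$, we run Algorithm 1 and use the decisions and bits

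$$
\mathbf w_t=(1-p_t)\mathbf w_t^1+p_t\mathbf w_t^2,\qquad b_t=\frac{\ell_t(\mathbf w^1)-\ell_t(\mathbf w^2)}6.\tag{6}
$$

Let $F=\sum_{i=1}^N\|\phi_i\|_1$.

**Lemma 4.** *Suppose both learners have speed at most $v\le1/(8BFm)$, and $\eta$ is as in Theorem 1. Then the combination has speed at most $v+8B\eta$, and*

$$
\begin{aligned}
\sum_{t=r}^s\big(\ell_t(\mathbf w)-\ell_t(\mathbf w^1)\big)&\le\frac{6(2+\log T)}\eta,\\
\sum_{t=r}^s\big(\ell_t(\mathbf w)-\ell_t(\mathbf w^2)\big)&\le\frac{6(2+\log T)}\eta+18\eta\bar\sigma^2\tau.
\end{aligned}
$$

We now aggregate instances of Algorithm 2 from the slowest to the fastest.

> **Algorithm 3: Sequential Filtered OGD** (largest step size $\eta_0$)
>
> 1. Set $K=\lceil\log_2T\rceil+1$ and $\eta_j=2^{j-K}\eta_0$ for $j\in[K]$.
> 2. Let $\mathcal A^j$ be Algorithm 2 with step size $\eta_j$, and let $\mathcal B^1=\mathcal A^1$.
> 3. For $j\ge2$, let $\mathcal B^j$ combine $\mathcal B^{j-1}$ (first) and $\mathcal A^j$ (second) by (6), with step size $\eta_j$.
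> 4. In each round, predict the output of $\mathcal B^K$.

### 3.4 Theoretical Guarantees

We begin with the static regret.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 with $\eta=1/(\bar\sigma\sqrt T)$ satisfies, for every fixed comparator,*

$$
\mathrm{Reg}(1,T)\le\sigma\sqrt{(1+\varepsilon)T}+C(dT)^{1/3}.
$$

**Theorem 3.** *Let $\mathcal W$ be the unit ball and $d\ge m+2$. Fix a possibly randomized learner, an interval $[r,s]$ of length $\tau$, and an integer $J\ge1$. There are linear losses satisfying Assumption 1, and comparators with $P_{r,s}\le2(J-1)$, such that*

$$
\mathbb E\,\mathrm{Reg}(r,s)\ge\sigma\sqrt{J\tau}-CJ.
$$

Taking $J=1$, and letting first $T\to\infty$ and then $\varepsilon\to0$, answers our question.

**Corollary 1.** *On the unit ball in dimension $d\ge m+2$, the minimax static regret $\mathcal V_T$ satisfies $\mathcal V_T/\sqrt T\to\sigma$. If $\varepsilon=0$ is admissible, as it is for $k$-th differences, then*

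$$
-C\le\mathcal V_T-\sigma\sqrt T\le C(dT)^{1/3}.
$$

The same constant governs changing environments.

**Theorem 4.** *Let $\varepsilon=1/5$ and $\eta_0=1/(C_1d)$, where $C_1$ is a sufficiently large constant depending only on the filters. Under Assumptions 1 and 2, Algorithm 3 satisfies, for all intervals and comparators,*

$$
\mathrm{Reg}(r,s)\le50\,\sigma\sqrt{\tau\Gamma}+12C_1d\,\Gamma,\qquad\text{where }\Gamma=3+\log T+P_{r,s}.
$$

**Remark:** The first term dominates once $\tau\ge Cd^2\Gamma$. In that range, and in the setting of Theorem 3, the bound is optimal up to an absolute constant when $P_{r,s}\ge\log T$. Otherwise it is optimal up to a factor $O(\sqrt{\log T})$.

Next we evaluate (1). The proof is in Appendix A.

**Proposition 1.** *Let $N=1$.*

*(a) We always have $n(1)\le\sigma^2\le2n(1)$.*

*(b) For $\phi_1=\lambda(1-z)^k$ with $\lambda\ge1$, we have $k\lambda^{1/k}/16\le\sigma^2\le4k\lambda^{1/k}$, and*

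$$
\lim_{\lambda\to\infty}\frac{\sigma^2}{\lambda^{1/k}}=\frac{2k\,(2k-1)^{\frac1{2k}-1}}{\sin(\pi/(2k))}.
$$

*(c) For $\phi_1=\lambda(1-z^m)$ with $\lambda>0$,*

$$
\sigma^2=\min_{x>0}\,(1+mx)\Big(1+\frac{\lambda^2}{x(1+x)}\Big)\le(1+\lambda\sqrt m)^2.
$$

*For $m=1$, this minimum is $1+2\lambda$. As $m\to\infty$, $\sigma^2/m$ tends to $\lambda^2$ if $\lambda\le1$, and to $2\lambda-1$ if $\lambda\ge1$.*

For $k$-th differences, a simpler method attains the order $k\lambda^{1/k}$ without lower-order terms.

**Theorem 5.** *Let $N=1$ and $\phi_1=\lambda(1-z)^k$ with $\lambda\ge1$. Set $M=\lceil2\lambda^{1/k}\rceil$ and $\Lambda=kM$, and let $T$ be as in Fact 1. Run smoothed OGD with weight $\Lambda$, and apply $k-1$ successive moving averages of length $M$ to its outputs. Under Assumptions 1 and 2, for all intervals and comparators,*

$$
\mathrm{Reg}(r,s)=O\Big(\sqrt{k\lambda^{1/k}\,\tau(1+P_{r,s})\log T}\Big)
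$$

*with an absolute constant.*

## 4 Analysis

We prove the theorems first and the lemmas afterwards. We will twice use the following identity. If $h$ is analytic near the closed unit disc and has real coefficients, then

$$
\oint\frac{2\,\mathrm{Re}\,(h(1)-h(z))}{|1-z|^2}=h'(1).\tag{7}
$$

For $h=z^j$, the integrand is $|1-z^j|^2/|1-z|^2=|1+z+\dots+z^{j-1}|^2$, whose average is $j$. The general case follows by summation, since the coefficients of $h$ decay geometrically.

### 4.1 Proof of Theorem 1

Take $\eta$ small enough that $\mu\le1/2$ and $4B\eta\le1$. Put $q_t=(y_{t+1}-y_t)/\eta$ and $\nu_t=b_t-\mu-q_t$. Both have absolute value at most $|b_t-\mu|\le1$.

Let $\Phi(y)=\log(1+e^y)$, so that $p_t=\Phi'(x_t)$. We have $|\Phi'''|\le\Phi''\le\Phi'\le1$, and the functions $\log\Phi'$ and $\log(1-\Phi')$ are $1$-Lipschitz. Every point of $\mathcal N_t$ is within $2B\eta\le1/2$ of $x_t$. Therefore $|\Phi'''|\le\Phi''\le2p_t$ on $\mathcal N_t$. With Lemma 2(a), this gives $|p_{t-j}-p_t|\le4B\eta p_t$.

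Apply Lemma 2(b) with $a_t=2p_t$ and $L=1$. For small $\eta$,

$$
\sum_{t=r}^s\big(c_t(p)-q_tp_t\big)\le\frac{\Phi(y_r)-\Phi(y_{s+1})}\eta+2\eta\bar\sigma^2\sum_{t=r}^sp_t+C\eta.\tag{8}
$$

Fix $u\in\{0,1\}$. If $\nu_t>0$, then $y_{t+1}=\log T$, and so $1-p_t\le2/T$. If $\nu_t<0$, then $y_{t+1}=-\log T$, and so $p_t\le2/T$. In all cases $\nu_t(u-p_t)\le2/T$.

Let $\Psi(y)=\Phi(y)-uy$. Substituting $b_t=q_t+\mu+\nu_t$ and using (8), we get

$$
\begin{aligned}
\sum_{t=r}^s\big((u-p_t)b_t+c_t(p)+\eta p_t\big)\le{}&\frac{\Psi(y_r)-\Psi(y_{s+1})}\eta+(2\eta\bar\sigma^2+\eta-\mu)\sum_{t=r}^sp_t\\
&+u\mu\tau+2+C\eta.
\end{aligned}
$$

The coefficient of $\sum_tp_t$ is nonpositive because $\bar\sigma\ge1$. On $[-\log T,\log T]$ we have $0\le\Psi\le1+\log T$. Finally, $2+C\eta\le1/\eta$ for small $\eta$. The two choices of $u$ give (5). ∎

### 4.2 Proof of Theorem 2

Apply Lemma 3 with $\mathbf y_1=\mathbf 0$ and $P_{1,T}=0$. The main terms are at most

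$$
\frac1{2\eta}+\frac{\eta\bar\sigma^2T}2=\bar\sigma\sqrt T\le\sigma\sqrt{(1+\varepsilon)T}.
$$

Since $\eta\le T^{-1/2}$, the other terms are controlled by $\delta^2/\eta=(d\eta)^{1/3}\le d^{1/3}$ and $\delta^2T\le(dT)^{1/3}$. ∎

### 4.3 Proof of Theorem 3

We construct correlated gradients whose sum is long, but whose correlation cannot be exploited once the switching cost is paid. In this proof we take $\varepsilon=0$, so $\bar n=n$ by Lemma 1. Admissibility is not needed.

**The power series.** Let $S=z/Q$, so that $S(1)=1$ and $S'(1)=n$. Define

$$
\alpha(z)=\sqrt{\frac\chi n}\,\frac{1-S(z)}{1-z},\qquad\beta_i(z)=-\sqrt{\frac\chi n}\,\frac{\kappa_i\phi_i(z)S(z)}{1-z}\quad(i\in[N]).
$$

Each is a polynomial of degree at most $m$ divided by $Q$. Also $\alpha(1)=\sqrt{\chi n}=\sigma$.

Since $\kappa$ minimizes (1), we have $\chi\,\partial n/\partial\kappa_i=n/\kappa_i^2$. Differentiating under the integral gives

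$$
\oint|\beta_i|^2=\frac{\chi\kappa_i^2}n\oint\frac{|\phi_i|^2}{|Q|^2|1-z|^2}=\frac{\chi\kappa_i^2}n\,\frac{\partial n}{\partial\kappa_i}=1.
$$

By (2), $\sum_i\kappa_i|\phi_iS|^2=1-|S|^2$ on the circle. Hence (7) gives

$$
\oint|\alpha|^2+\sum_{i=1}^N\frac1{\kappa_i}\oint|\beta_i|^2=\frac\chi n\oint\frac{|1-S|^2+1-|S|^2}{|1-z|^2}=\frac\chi n\oint\frac{2\,\mathrm{Re}(1-S)}{|1-z|^2}=\chi.
$$

Because $\chi=1+\sum_i1/\kappa_i$, it follows that $\oint|\alpha|^2=1$. By Parseval's identity, $\alpha$ and every $\beta_i$ have coefficient sequences of Euclidean norm $1$.

Using (2) once more, on the circle we have

$$
\alpha(z)+\sum_{i=1}^N\phi_i(1/z)\beta_i(z)=\sqrt{\frac\chi n}\,\frac{1-zQ(1/z)}{1-z}=\sqrt{\frac\chi n}\,H(1/z).\tag{9}
$$

The right side contains no positive powers of $z$.

**The losses.** First let $J=1$, and number the rounds of the interval $1,\dots,\tau$. We generate unit vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{\tau+m}$, with $\boldsymbol\xi_t=\mathbf 0$ for $t\le0$. Write $\mathbf o_t=(Q^{-1}\boldsymbol\xi)_t$. At step $t$, use a fixed rule to choose a unit vector orthogonal to

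$$
\mathbf o_{t-1},\ \dots,\ \mathbf o_{t-m},\quad\text{and}\quad\boldsymbol\xi_1+\dots+\boldsymbol\xi_{t-1}.\tag{10}
$$

This is possible because $d\ge m+2$. Multiply it by an independent uniform sign to obtain $\boldsymbol\xi_t$.

Let $\mathcal L$ be the linear span of $1/(1-z)$ and the series $z^j/Q$ for $0\le j\le m$. For $\gamma\in\mathcal L$, the shifted series $\gamma^-=(\gamma-\gamma_0)/z$ lies in the span of $1/(1-z)$ and the $z^j/Q$ with $j\le m-1$. Thus, in the decomposition

$$
(\gamma\boldsymbol\xi)_t=\gamma_0\boldsymbol\xi_t+(\gamma^-\boldsymbol\xi)_{t-1},
$$

the second term lies in the span of (10), and so is orthogonal to the first. By induction on $t$,

$$
\|(\gamma\boldsymbol\xi)_t\|^2=\sum_{j=0}^{t-1}\gamma_j^2\qquad\text{for all }\gamma\in\mathcal L.\tag{11}
$$

Set $\mathbf g_t=(\alpha\boldsymbol\xi)_t$, $\mathbf h_{i,t}=(\beta_i\boldsymbol\xi)_t$, and $f_t(\mathbf w)=\langle\mathbf g_t,\mathbf w\rangle$. By (11), $\|\mathbf g_t\|\le1$ and $\|\mathbf h_{i,t}\|\le1$. Next write

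$$
\frac{\alpha}{1-z}=\frac\sigma{1-z}+\frac{\alpha-\sigma}{1-z}.
$$

The last term is a polynomial of degree less than $m$ divided by $Q$. It therefore belongs to $\mathcal L$ and has square-summable coefficients. Applying (11) to $\alpha/(1-z)$ and using the triangle inequality yields

$$
\min_{\mathbf u\in\mathcal W}\sum_{t=1}^\tau f_t(\mathbf u)=-\Big\|\sum_{t=1}^\tau\mathbf g_t\Big\|\le-\sigma\sqrt\tau+C.\tag{12}
$$

**The learner's loss.** Write $\phi_i=\sum_l\phi_{i,l}z^l$. We have $c_t(\mathbf w)\ge\sum_i\langle\mathbf h_{i,t},(\phi_i\mathbf w)_t\rangle$. For each pair $(i,l)$, shifting the time index changes at most $2m$ terms, each of size at most $|\phi_{i,l}|$. Therefore

$$
\sum_{t=1}^\tau\ell_t(\mathbf w)\ge\sum_{t=1}^\tau\Big\langle\mathbf w_t,\ \mathbf g_t+\sum_{i=1}^N\sum_{l=0}^m\phi_{i,l}\mathbf h_{i,t+l}\Big\rangle-2mF.
$$

In the second argument of the inner product, the coefficient of $\boldsymbol\xi_{t-j}$ is the coefficient of $z^j$ in (9). So this argument is a fixed linear combination of $\boldsymbol\xi_t,\dots,\boldsymbol\xi_{t+m}$. It has mean zero given the earlier signs and the learner's randomness, which together determine $\mathbf w_t$.

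The learner's expected loss is thus at least $-2mF$. By (12), its expected regret is at least $\sigma\sqrt\tau-C$. This holds whatever decisions were made before the interval.

**Several blocks.** For general $J$, repeat the construction independently on $J$ consecutive blocks of length $\lfloor\tau/J\rfloor$, and use zero losses elsewhere. Take the best fixed comparator in each block, and keep the last one in the remaining rounds. Then $P_{r,s}\le2(J-1)$, and the expected regret is at least

$$
J\Big(\sigma\sqrt{\lfloor\tau/J\rfloor}-C\Big)\ge\sigma\sqrt{J\tau}-(C+\sigma)J.
$$

The losses do not depend on the learner's decisions, so some fixed choice of signs attains this bound. ∎

### 4.4 Proof of Theorem 4

Choose $C_1$ so large that Theorem 1 applies to every $\eta\le\eta_0$, and that $16B\eta_0\le1/(8BFm)$ and $\eta_0\le1/\bar\sigma$.

We first show by induction that $\mathcal B^j$ has speed at most $16B\eta_j$. Lemma 3 gives this for $j=1$. If it holds for $j-1$, then $\mathcal B^{j-1}$ and $\mathcal A^j$ both have speed at most $8B\eta_j$. So Lemma 4 applies and gives the claim for $j$.

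Since $\delta^2=\eta(d\eta)^{1/3}$ and $\|\mathbf y_r-\mathbf u_r\|\le3$, for large $C_1$ Lemma 3 bounds the regret of $\mathcal A^j$ by

$$
\frac{6+3P_{r,s}}{\eta_j}+\eta_j\bar\sigma^2\tau.
$$

By Lemma 4, the excess loss of $\mathcal B^K$ over $\mathcal A^j$ on $[r,s]$ is at most

$$
18\eta_j\bar\sigma^2\tau+\sum_{l=j}^K\frac{6(2+\log T)}{\eta_l}\le18\eta_j\bar\sigma^2\tau+\frac{12(2+\log T)}{\eta_j}.
$$

Adding the two bounds gives, for every $j\in[K]$,

$$
\mathrm{Reg}(r,s)\le\frac{12\Gamma}{\eta_j}+19\eta_j\bar\sigma^2\tau.
$$

Let $\eta_*=\sqrt{12\Gamma/(19\bar\sigma^2\tau)}$. Then $\eta_*\ge1/(\bar\sigma\sqrt T)\ge\eta_1$. The largest $\eta_j\le\eta_*$ satisfies $\eta_j\ge\min(\eta_*/2,\eta_0)$, so

$$
\mathrm{Reg}(r,s)\le3\sqrt{228}\,\bar\sigma\sqrt{\tau\Gamma}+\frac{12\Gamma}{\eta_0}.
$$

The theorem follows from $\bar\sigma^2\le1.2\,\sigma^2$ and $3\sqrt{228\cdot1.2}<50$. ∎

### 4.5 Proof of Theorem 5

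Let $\mathbf v_t$ be the outputs of smoothed OGD, with $\mathbf v_t=\mathbf v_1$ for $t\le0$. Our decisions are $\mathbf w=\gamma^{k-1}\mathbf v$, where $\gamma=(1+z+\dots+z^{M-1})/M$. Each $\mathbf w_t$ is a convex combination of $\mathbf v_t,\dots,\mathbf v_{t-(k-1)M}$. Thus $\mathbf w_t\in\mathcal W$ and

$$
\|\mathbf w_t-\mathbf v_t\|\le\sum_{0\le j<(k-1)M}\|\mathbf v_{t-j}-\mathbf v_{t-j-1}\|.
$$

Furthermore,

$$
\phi_1\gamma^{k-1}=\lambda M^{1-k}(1-z^M)^{k-1}\cdot(1-z),
$$

and the first factor has coefficient $\ell_1$-norm $\lambda(2/M)^{k-1}\le\lambda^{1/k}\le M$. So there are weights $\theta_j\ge0$, with sum at most $\Lambda$, such that

$$
\ell_t(\mathbf w)\le f_t(\mathbf v_t)+\sum_{j=0}^{\Lambda-1}\theta_j\|\mathbf v_{t-j}-\mathbf v_{t-j-1}\|.
$$

Sum this over $[r,s]$. The terms with $t-j-1\ge r$ contribute at most $\Lambda\sum_{t=r}^s\|\mathbf v_t-\mathbf v_{t+1}\|$. The others occur only in the first $\min(\tau,\Lambda)\le\sqrt{\Lambda\tau}$ rounds, and contribute at most $4$ per round by the speed bound in Fact 1. The regret bound in Fact 1 and $\Lambda\le3k\lambda^{1/k}$ complete the proof. ∎

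### 4.6 Proof of Lemma 1

Since $Q$ has no zeros in the closed disc and $Q(1)=1$, we may apply (7) to $h=\log Q$. This gives

$$
\bar n=1-Q'(1)=1+\oint\frac{\log|Q|^2}{|1-z|^2}.
$$

The term $\varepsilon|1-z|^2$ in (2) raises the logarithm by an amount between $0$ and $\varepsilon|1-z|^2$. Hence $n\le\bar n\le n+\varepsilon$.

Now let $\varepsilon$ be admissible. The function $z/Q(z)$ has modulus less than $1$ on the circle except at $z=1$. It is nonconstant, so the maximum principle gives modulus less than $1$ in the open disc as well. Thus $Q(z)-z$ has no zero in the closed disc other than $1$. Finally, $H(1)=\bar n\ne0$. ∎

### 4.7 Proof of Lemma 2

**Part (a).** Set $\mathbf q_t=\mathbf 0$ for $t\le0$, and define

$$
X(z)=\frac{\bar nz}{(1-z)H(z)}=\frac{\bar nz}{Q(z)-z},\qquad E(z)=X(z)-\frac z{1-z}.
$$

By (3), $\mathbf x_t-\mathbf y_1=\eta(X\mathbf q)_t$. Therefore

$$
\mathbf x_t-\mathbf y_t=\eta\mathbf e_t,\qquad(\phi_i\mathbf x)_t=\eta\mathbf v_{i,t},
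$$

where $\mathbf e_t=(E\mathbf q)_t$ and $\mathbf v_{i,t}=(\phi_iX\mathbf q)_t$ for $0\le i\le N$.

The pole at $1$ cancels in $E$ because $H(1)=\bar n$, and in $\phi_iX$ because $\phi_i(1)=0$. By Lemma 1, these rational functions have no poles in the closed disc, so their coefficients decay geometrically. Part (a) follows with $B=m+\|E\|_1$.

**A telescoping identity.** For a symmetric matrix $A$, define

$$
\Omega_t(A)=\frac{1-\bar n}2\,\mathbf q_t^\top A\mathbf q_t-\mathbf q_t^\top A\mathbf e_t+\frac1{2\bar n}\sum_{i=0}^N\kappa_i\,\mathbf v_{i,t}^\top A\mathbf v_{i,t}.
$$

Expand this as $\sum_{j,l\ge0}\theta_{jl}\,\mathbf q_{t-j}^\top A\mathbf q_{t-l}$. The coefficients $\theta_{jl}=\theta_{lj}$ do not depend on $A$ and decay geometrically in $j+l$. For $z\ne1$ on the circle, (2) gives

$$
\sum_{j,l\ge0}\theta_{jl}z^{j-l}=\frac{1-\bar n}2-\mathrm{Re}\,E+\frac{(|Q|^2-1)|X|^2}{2\bar n}.\tag{13}
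$$

On the circle, $\mathrm{Re}\,E=\mathrm{Re}\,X+\frac12$. Also $X+\bar n=QX/z$, so $|X+\bar n|^2=|Q|^2|X|^2$, that is,

$$
(|Q|^2-1)|X|^2=2\bar n\,\mathrm{Re}\,X+\bar n^2.
$$

Hence (13) vanishes identically, and every diagonal of the array $(\theta_{jl})$ sums to zero.

Put $\Theta_{jl}=\sum_{h\ge0}\theta_{j+h,l+h}$. Then $\Theta_{j0}=\Theta_{0l}=0$ and $\theta_{jl}=\Theta_{jl}-\Theta_{j+1,l+1}$. It follows that

$$
\Omega_t(A)=U_t(A)-U_{t+1}(A),\qquad U_t(A)=\sum_{j,l\ge1}\Theta_{jl}\,\mathbf q_{t-j}^\top A\mathbf q_{t-l}.\tag{14}
$$

The function $U_t$ is linear in $A$, and $|U_t(A)|\le C\|A\|$.

**Part (b).** Let $A_t=\nabla^2\Phi(\mathbf y_t)$. By part (a) and Taylor's theorem, for $0\le j\le m$,

$$
\big\|\mathbf w_{t-j}-\nabla\Phi(\mathbf y_t)-A_t(\mathbf x_{t-j}-\mathbf y_t)\big\|\le CLa_t\eta^2.
$$

Since $\phi_i(1)=0$, this gives

$$
c_t(\mathbf w)\le\eta\sum_{i=1}^N\|A_t\mathbf v_{i,t}\|+CLa_t\eta^2.
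$$

Together with a second-order expansion of $\Phi$, the case $j=0$ gives

$$
\frac{\Phi(\mathbf y_{t+1})-\Phi(\mathbf y_t)}\eta-\langle\mathbf q_t,\mathbf w_t\rangle\le\frac\eta2\mathbf q_t^\top A_t\mathbf q_t-\eta\,\mathbf q_t^\top A_t\mathbf e_t+CLa_t\eta^2.
$$

Because $0\preceq A_t\preceq a_tI$, every vector $\mathbf v$ satisfies

$$
\|A_t\mathbf v\|\le\sqrt{a_t\,\mathbf v^\top A_t\mathbf v}\le\frac{\kappa_i}{2\bar n}\mathbf v^\top A_t\mathbf v+\frac{\bar na_t}{2\kappa_i}\qquad(i\in[N]).
$$

Combine the last three displays. The $i=0$ term of $\Omega_t(A_t)$ is nonnegative, and $\mathbf q_t^\top A_t\mathbf q_t\le a_t$. Therefore

$$
c_t(\mathbf w)-\langle\mathbf q_t,\mathbf w_t\rangle+\frac{\Phi(\mathbf y_{t+1})-\Phi(\mathbf y_t)}\eta\le\eta\,\Omega_t(A_t)+\frac{\eta a_t}2\,\bar n\Big(1+\sum_{i=1}^N\frac1{\kappa_i}\Big)+CLa_t\eta^2.
$$

The middle term on the right equals $\eta a_t\bar\sigma^2/2$. By (14) and $\|A_{t+1}-A_t\|\le La_t\eta$,

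$$
\sum_{t=r}^s\Omega_t(A_t)=U_r(A_r)-U_{s+1}(A_{s+1})+\sum_{t=r}^sU_{t+1}(A_{t+1}-A_t)\le C+C\eta L\sum_{t=r}^sa_t.
$$

Summing over $[r,s]$ proves (4). ∎

### 4.8 Proof of Lemma 3

**The potential.** Define

$$
\Phi_0(\mathbf y)=\max_{\mathbf w\in\mathcal W}\Big(\langle\mathbf w,\mathbf y\rangle-\frac12\|\mathbf w\|^2\Big),\qquad\Phi(\mathbf y)=\mathbb E\,\Phi_0(\mathbf y+\boldsymbol\zeta).
$$

The function $\Phi_0$ is convex, and its gradient $\Pi_{\mathcal W}$ is $1$-Lipschitz. Thus $\mathbf w_t=\nabla\Phi(\mathbf x_t)$, $0\preceq\nabla^2\Phi\preceq I$, and $\Phi_0\le\Phi\le\Phi_0+\delta^2/2$. The speed bound now follows from Lemma 2(a).

The Hessian of $\Phi$ is a Gaussian average of the almost-everywhere derivative of $\Pi_{\mathcal W}$, which has norm at most $1$. By Pinsker's inequality, the Gaussian densities centered at $\mathbf y$ and $\mathbf y'$ are within $\sqrt d\,\|\mathbf y-\mathbf y'\|/\delta$ in $L^1$. So $\Phi$ satisfies the conditions of Lemma 2(b) with $a_t=1$ and $L=\sqrt d/\delta$. Our choice of $\delta$ gives $\eta^2L=\delta^2$ and $\eta\le\delta$.

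**The projection step.** Let $\mathbf g_t=\nabla f_t(\mathbf w_t)$, $\mathbf q_t=(\mathbf y_{t+1}-\mathbf y_t)/\eta$, and $\boldsymbol\nu_t=-\mathbf g_t-\mathbf q_t$. Since $\mathbf y_t\in\mathcal Y$, both $\mathbf q_t$ and $\boldsymbol\nu_t$ have norm at most $1$. We claim that

$$
\langle\boldsymbol\nu_t,\mathbf u-\mathbf w_t\rangle\le C\delta^2\qquad\text{for all }\mathbf u\in\mathcal W.\tag{15}
$$

Suppose $\boldsymbol\nu_t\ne\mathbf 0$. Put $\mathbf n=\boldsymbol\nu_t/\|\boldsymbol\nu_t\|$ and $\mathbf w^\circ=\Pi_{\mathcal W}[\mathbf y_t-\eta\mathbf g_t]$. By the definition of $\mathcal Y$, we have $\mathbf y_{t+1}=\mathbf w^\circ+\mathbf n$ and $\langle\mathbf n,\mathbf u-\mathbf w^\circ\rangle\le0$.

For any vector $\mathbf a$, the point $\mathbf w'=\Pi_{\mathcal W}[\mathbf y_{t+1}+\mathbf a]$ satisfies $\langle\mathbf w^\circ+\mathbf n+\mathbf a-\mathbf w',\mathbf w^\circ-\mathbf w'\rangle\le0$. Consequently,

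$$
\langle\mathbf n,\mathbf u-\mathbf w'\rangle\le\langle\mathbf n,\mathbf w^\circ-\mathbf w'\rangle\le\|\mathbf a\|\,\|\mathbf w^\circ-\mathbf w'\|-\|\mathbf w^\circ-\mathbf w'\|^2\le\frac{\|\mathbf a\|^2}4.
$$

Take $\mathbf a=\mathbf x_t-\mathbf y_{t+1}+\boldsymbol\zeta$. Then $\mathbb E\,\mathbf w'=\mathbf w_t$ and $\mathbb E\|\mathbf a\|^2\le4B^2\eta^2+\delta^2$. This proves (15).

**Summation.** Let $\Psi_{\mathbf u}(\mathbf y)=\Phi(\mathbf y)-\langle\mathbf u,\mathbf y\rangle+\frac12\|\mathbf u\|^2$. By convexity and (15),

$$
f_t(\mathbf w_t)-f_t(\mathbf u_t)\le\langle\mathbf q_t,\mathbf u_t-\mathbf w_t\rangle+C\delta^2.
$$

Lemma 2(b) then yields

$$
\mathrm{Reg}(r,s)\le\frac1\eta\sum_{t=r}^s\big(\Psi_{\mathbf u_t}(\mathbf y_t)-\Psi_{\mathbf u_t}(\mathbf y_{t+1})\big)+\frac{\eta\bar\sigma^2\tau}2+C\delta^2\tau+C\eta.
$$

For $\mathbf u,\mathbf u'\in\mathcal W$ and $\mathbf y\in\mathcal Y$, we have

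$$
0\le\Psi_{\mathbf u}(\mathbf y)\le\frac{\|\mathbf y-\mathbf u\|^2+\delta^2}2,\qquad\Psi_{\mathbf u'}(\mathbf y)-\Psi_{\mathbf u}(\mathbf y)=\frac{\|\mathbf y-\mathbf u'\|^2-\|\mathbf y-\mathbf u\|^2}2\le3\|\mathbf u-\mathbf u'\|.
$$

So the sum is at most $\frac12(\|\mathbf y_r-\mathbf u_r\|^2+\delta^2)+3P_{r,s}$. ∎

### 4.9 Proof of Lemma 4

Each learner's switching cost lies in $[0,Fmv]\subseteq[0,1]$, and their hitting costs differ by at most $2$. Thus $|b_t|\le1/2$, and Theorem 1 applies.

Let $\boldsymbol\Delta_t=\mathbf w_t^2-\mathbf w_t^1$, so that $\|\boldsymbol\Delta_t\|\le2$. The speed bound follows from $|p_t-p_{t-1}|\le4B\eta$ and

$$
\mathbf w_t-\mathbf w_{t-1}=(1-p_t)(\mathbf w^1_t-\mathbf w^1_{t-1})+p_t(\mathbf w^2_t-\mathbf w^2_{t-1})+(p_t-p_{t-1})\boldsymbol\Delta_{t-1}.
$$

Since $\phi_i(1)=0$, we have the product rule

$$
(\phi_i\mathbf w)_t=(1-p_t)(\phi_i\mathbf w^1)_t+p_t(\phi_i\mathbf w^2)_t+(\phi_ip)_t\boldsymbol\Delta_t+\sum_{l=0}^m\phi_{i,l}(p_{t-l}-p_t)(\boldsymbol\Delta_{t-l}-\boldsymbol\Delta_t).
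$$

The norms of the last term, summed over $i\in[N]$, are at most $F\cdot4B\eta p_t\cdot2mv\le\eta p_t$. With the convexity of $f_t$, this gives

$$
\ell_t(\mathbf w)\le(1-p_t)\ell_t(\mathbf w^1)+p_t\ell_t(\mathbf w^2)+2c_t(p)+\eta p_t.
$$

Therefore

$$
\begin{aligned}
\ell_t(\mathbf w)-\ell_t(\mathbf w^1)&\le-6\big(p_tb_t-c_t(p)-\eta p_t\big),\\
\ell_t(\mathbf w)-\ell_t(\mathbf w^2)&\le6b_t-6\big(p_tb_t-c_t(p)-\eta p_t\big).
\end{aligned}
$$

Summing over $[r,s]$ and applying (5) proves both bounds. ∎

## 5 Conclusion and Future Work

For switching costs built from linear filters, the logarithmic integral (1) gives the exact leading constant of the minimax regret on balls of dimension at least $m+2$. One spectral factorization produces both the optimal learner and the optimal adversary. Sequential aggregation carries the same dependence on the cost over to dynamic regret on every interval.

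Two questions remain open. Our lower bound uses $m+2$ dimensions, and we do not know the constant in fewer. Also, the lower-order terms in Theorems 2 and 4 depend on the dimension, through the smoothed projection. Theorem 5 avoids this for $k$-th differences at the price of the exact constant. It would be useful to know for which other filters a dimension-free bound of order $\sigma$ holds on all convex domains.

## Appendix A. Proof of Proposition 1

In this appendix, $\kappa>0$ is a free variable.

**(a)** Taking $\kappa=1$ gives the upper bound. The function $n(\kappa)$ is increasing and concave with $n(0)=1$, so $n(\kappa)\ge\min(1,\kappa)\,n(1)$. The lower bound follows from $(1+1/\kappa)\min(1,\kappa)\ge1$.

**(b)** Put $a=(\kappa\lambda^2)^{1/(2k)}$. On $(0,\pi)$, we have $|1-e^{\mathrm i\omega}|=2\sin(\omega/2)$, and its inverse square has antiderivative $-\frac12\cot(\omega/2)$. Integrating by parts and substituting $x=2a\sin(\omega/2)$ gives

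$$
n(\kappa)=1+\frac{2ka}\pi\int_0^{2a}\sqrt{1-\frac{x^2}{4a^2}}\;\frac{x^{2k-2}}{1+x^{2k}}\,dx.\tag{16}
$$

By monotone convergence and Euler's beta integral, as $a\to\infty$,

$$
\frac{n(\kappa)-1}a\ \uparrow\ \frac{2k}\pi\int_0^\infty\frac{x^{2k-2}}{1+x^{2k}}\,dx=\frac1{\sin(\pi/(2k))}\le k.\tag{17}
$$

Take $\kappa=1$, so that $a=\lambda^{1/k}\ge1$. Part (a) and (17) give $\sigma^2\le2(1+ka)\le4ka$. On $[1,\sqrt2]$, the integrand in (16) is at least $1/(2\sqrt2\,x^2)$. Hence

$$
\sigma^2\ge n(1)\ge\frac{ka}{\pi\sqrt2}\Big(1-\frac1{\sqrt2}\Big)\ge\frac{ka}{16}.
$$

For the limit, the minimizer in (1) satisfies $1/\kappa\le\sigma^2\le4k\lambda^{1/k}$. So $a\to\infty$ as $\lambda\to\infty$, both at the minimizer and at any fixed $\kappa$. By (17),

$$
\lim_{\lambda\to\infty}\frac{\sigma^2}{\lambda^{1/k}}=\frac1{\sin(\pi/(2k))}\,\min_{\kappa>0}\Big(1+\frac1\kappa\Big)\kappa^{1/(2k)}.
$$

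This minimum is attained at $\kappa=2k-1$, which gives the stated value.

**(c)** Define $x>0$ by $x(1+x)=\kappa\lambda^2$. The polynomial $Q(z)=1+x(1-z^m)$ has no zeros in the closed disc, and $|Q|^2=1+\kappa\lambda^2|1-z^m|^2$ on the circle. Applying (7) to $\log Q$ gives $n(\kappa)=1-Q'(1)=1+mx$. This proves the formula, and the choice $x=\lambda/\sqrt m$ proves the upper bound.

For $m=1$, the objective is $1+x+\lambda^2/x$, whose minimum is $1+2\lambda$. As $m\to\infty$, the objective divided by $m$ decreases pointwise to $x+\lambda^2/(1+x)$. So $\sigma^2/m$ tends to the infimum of this function over $x>0$, which is $\lambda^2$ for $\lambda\le1$ and $2\lambda-1$ for $\lambda\ge1$. ∎
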